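# How Many Training Strategies Does It Take to Counter Attacker Data Manipulation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butler, Nguyen and Sinha study a defender who learns a Quantal Response parameter from attack data to which a deceptive attacker adds a fraction $f$ of attacks. We ask how far their counter-deception method can be improved. We consider general-sum games with $T$ targets, defender payoffs in $[0,1]$ and a parameter in $[1,\Lambda]$, mainly in their large-sample model. First, any method that reads the data only through the learned parameter, as theirs does, can suffer regret arbitrarily close to 1, for every $f>0$. Second, for fixed $0<2f<\varepsilon<1$, guaranteeing regret $\varepsilon$ by any method takes $\Omega(\log\Lambda\log T)$ training strategies chosen in advance, or $\Omega(\log\log\Lambda+\log\log T)$ chosen adaptively. Without deception, one strategy is enough. These lower bounds hold against the original deceptive attacker, provided it breaks ties among its optimal manipulations against the defender. Third, we give a method that matches both bounds against every manipulation. Finally, we give bounds for limited data.

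## 1 Introduction

A defender who fits a behavioral model to past attacks invites manipulation of those attacks. In the *partial behavior deception* model [12], boundedly rational attackers follow Quantal Response (QR) with an unknown parameter $\lambda^{\text{true}}$. A rational attacker adds attacks of its own, so that the defender learns a different value $\lambda^{\text{learnt}}$. Butler, Nguyen and Sinha [3] proposed a defense. Their algorithm RaBiS computes the interval of true parameters that could explain $\lambda^{\text{learnt}}$, and a maximin program then protects against that interval. Their experiments use five training strategies.

We determine how many training strategies any defense needs in the worst case. With enough clean data, one strategy identifies the single unknown number. We show that any positive amount of deception changes this.

Our *first contribution* is a barrier for the approach of [3]. We construct games in which an optimal deceptive attacker induces the same $\lambda^{\text{learnt}}$ for every true parameter and every choice of training strategies. A defender who relies on this statistic can lose almost the whole payoff range.

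Our *second contribution* is a lower bound for all methods, including those that design the training strategies and inspect every attack count. For a fixed attack ratio and regret target, they need $\Omega(\log\Lambda\log T)$ strategies fixed in advance, or $\Omega(\log\log\Lambda+\log\log T)$ adaptive ones, even with unlimited attacks per strategy. The first bound comes from a game that demands the parameter to relative precision $1/\log T$. An entropy argument shows that each strategy supplies this precision in only a bounded number of places.

Our *third contribution* is a method that attains both bounds whenever the regret target exceeds $2f$. It works against every manipulation and never solves the attacker's optimization problem. *Finally*, we treat finite samples, for which the method has an explicit confidence guarantee, and we prove a lower bound for non-adaptive training.

The lower bounds use general-sum games with a wide range of attacker payoffs. Those that rely on deception let the attacker choose among its optimal manipulations.

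## 2 Related Work

**Deception in Security Games.** The closest works are [12], which introduced the model, and [3], which characterizes the inducible values of $\lambda^{\text{learnt}}$ and inverts the attacker's solution. Both take the training strategies as given. To our knowledge, no lower bound on their number was known in this model. Gan et al. [6] study a different setting, in which an attacker imitates false payoffs and best-responds to a policy announced by the defender.

**Attacker Behavior Inference.** With clean data, three suitably separated strategies suffice to learn even a generalized subjective-utility QR model [8]. Our results rule out any constant bound under manipulation, already for one parameter. Sinha et al. [13] explain why accurate prediction on the training distribution need not give a good defense. Wu et al. [16] recover follower payoffs from clean quantal responses when rationality is known. Unknown rationality has been studied without manipulation in persuasion [5] and in reinforcement learning [17].

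**Robust Statistics and Annealing.** It is a standard fact about Huber's model [9] that contamination confuses distributions that are close in total variation [4]. QR distributions are Gibbs distributions, and a product of logarithms like ours is the optimal length of a non-adaptive cooling schedule [2,14]. Our geometric grid is inspired by those schedules. Guo et al. [7] prove a non-adaptive sampling lower bound by summing each query's information over many pairs of instances, as we do. In that literature the algorithm chooses the temperature and the energies are unknown. Here the temperature is unknown and the defender chooses the energies, so those bounds do not apply. Lemma 5 is in the spirit of self-concordance arguments for logistic models [1].

## 3 Preliminaries

### 3.1 Stackelberg Security Games

The defender has $K$ resources for $T$ targets and chooses a strategy in $\mathbf X=\{\mathbf x\in[0,1]^T:\sum_i x_i\le K\}$. An attack on target $i$ yields the utilities

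$$U_i^d(x_i)=x_iR_i^d+(1-x_i)P_i^d,\qquad U_i^a(x_i)=x_iP_i^a+(1-x_i)R_i^a .$$

The payoffs are known and satisfy $0\le P_i^d<R_i^d\le1$ and $P_i^a<R_i^a$. A QR attacker [11] attacks $i$ with probability $q_i(\mathbf x;\lambda)\propto e^{\lambda U_i^a(x_i)}$, which gives the defender

$$V(\mathbf x,\lambda)=\sum\nolimits_i q_i(\mathbf x;\lambda)U_i^d(x_i).$$

We assume $\lambda^{\text{true}}\in[1,\Lambda]$ with $\Lambda\ge3$, and write $L=\ln\Lambda$. Attacker payoffs can be rescaled, so only the ratio of the two endpoints matters.

### 3.2 Partial Behavior Deception Model

In step $m=1,\dots,M$ the defender plays a training strategy $\mathbf x^m$. The non-deceptive attackers produce counts $n_i^m$, and the defender observes counts $z_i^m$ with

$$z_i^m\ge n_i^m,\qquad \sum\nolimits_i z_i^m\le(1+f)\sum\nolimits_i n_i^m. \tag{1}$$

The ratio $f$ is known. Unless stated otherwise, we use the *large-sample model* of [3, Section 4.1]: counts are real numbers and, after normalization, $n_i^m=q_i(\mathbf x^m;\lambda^{\text{true}})$. In the *finite-sample model*, each step has $n$ independent non-deceptive attacks.

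A naive defender computes the maximum likelihood estimate $\lambda^{\text{learnt}}$ from $\mathbf z$ and plays a maximizer $\mathbf x^*$ of $V(\cdot,\lambda^{\text{learnt}})$. The attacker's problem `DecAlter` [3,12] is to choose $\mathbf z$ subject to (1) so as to maximize $\max_iU_i^a(x_i^*)$.

A *manipulation* is any rule that chooses the $\mathbf z^m$ step by step subject to (1). It is *optimal* if its output always solves `DecAlter`.

### 3.3 Training Plans and Regret

A *plan* chooses $M$ training strategies, observes the data, and outputs a final strategy. It may be randomized and has no computational limit. A *fixed* plan chooses all training strategies in advance. An *adaptive* plan may use the data from earlier steps.

We evaluate the final strategy by the objective of [3, Section 5] at the true parameter:

$$W(\mathbf x,\lambda)=V(\mathbf x,\lambda)+f\,U^d_j(x_j).$$

Here $j$ is the rational attacker's best response, with ties broken for the defender. The *regret* of $\mathbf x$ is $\max_{\mathbf x'}W(\mathbf x',\lambda^{\text{true}})-W(\mathbf x,\lambda^{\text{true}})$. The regret of a plan is the supremum of its expected regret over true parameters and manipulations.

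If $f=0$, one step gives zero regret, because any strategy with two unequal attacker utilities identifies $\lambda^{\text{true}}$. Our main result covers $f>0$.

**Theorem 1 (Number of Training Strategies).** *Fix $f,\varepsilon$ with $0<2f<\varepsilon<1$, and let $T$ be sufficiently large in terms of $\varepsilon$. In the large-sample model, the least $M$ such that every game with at most $T$ targets has an $M$-step plan of regret at most $\varepsilon$ is*

$$\Theta(\ln\Lambda\,\ln T)\ \text{ for fixed plans},\qquad \Theta(\ln\ln\Lambda+\ln\ln T)\ \text{ for adaptive plans}.$$

*The implied constants depend only on $f$ and $\varepsilon$.*

Section 4 gives the lower bounds and Section 5 the upper bounds. Proofs are deferred to the appendix.

## 4 Hiding Non-Deceptive Attacker Behavior

### 4.1 Characterizing What One Strategy Reveals

For an interval $I=[\lambda,\lambda']$, let $d_{\mathbf x}(I)$ be the total variation distance between $q(\mathbf x;\lambda)$ and $q(\mathbf x;\lambda')$. Let $\mathrm{SKL}_{\mathbf x}(I)$ be the sum of the two Kullback–Leibler divergences between them.

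Given $\mathbf x$, write $u_i=U_i^a(x_i)$ and sort the targets so that $u_1\le\dots\le u_T$. Put $y_i=u_T-u_i$ and $S(i;\lambda)=\sum_{j\le i}q_j(\mathbf x;\lambda)$. We write $\mathbb E_\lambda$ for expectation under $q(\mathbf x;\lambda)$. The monotonicity in part (a) below appears in [3, proof of Lemma 2].

**Observation 1.** *For every $\mathbf x$ and $0<\lambda\le\lambda'$:*

- *(a) $-\partial_\lambda S(i;\lambda)=\sum_{j\le i<k}q_jq_k(y_j-y_k)\ge0$.*
- *(b) $d_{\mathbf x}([\lambda,\lambda'])=\max_i\,(S(i;\lambda)-S(i;\lambda'))$. Hence $d_{\mathbf x}$ is monotone under inclusion.*
- *(c) $\frac12\sum_i|\partial_\lambda q_i|\le\mathbb E_\lambda y\le(\ln T)/\lambda$.*

If the endpoints of an interval are close, a few added attacks conceal the entire interval.

**Lemma 1.** *If $d_{\mathbf x}(I)\le t<1$, then $\sum_i\max_{\lambda\in I}q_i(\mathbf x;\lambda)\le(1+t)/(1-t)$.*

Moreover, no strategy separates the endpoints of many short intervals. For $0<\delta\le1$, call the intervals $[e^{(j-1)\delta},e^{j\delta}]$ with $1\le j\le\lfloor L/\delta\rfloor$ the *$\delta$-cells*.

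**Lemma 2.** *For every $\mathbf x$, the average of $\mathrm{SKL}_{\mathbf x}(I)$ over the $\delta$-cells is at most $4\delta^2\ln T/L$. For $t>0$, the fraction of cells with $d_{\mathbf x}(I)>t$ is at most $\delta^2\ln T/(t^2L)$.*

Thus for $\delta$ of order $1/\ln T$, there are about $L\ln T$ cells, and the attacker can conceal all but $O(1/f^2)$ of them from any one strategy.

### 4.2 A Game That Requires a Precise Estimate

We now build a game in which every cell matters. Take integers $N\ge2$ and $\theta\ge1$, and a number $\rho\in(1,\Lambda]$. Put $h=\ln N$ and $\Delta=h-h/\rho$. The game $\Gamma(N,\theta,\rho)$ has one resource and the following targets, where $D$ is large and $\eta>0$ is small.

| Targets | Number | $(R^a,P^a)$ | $(R^d,P^d)$ |
|---|---|---|---|
| prize $p$ | $1$ | $(h,\ h/\rho)$ | $(\eta,\ 0)$ |
| safe set $G$ | $\theta N$ | $(0,\ -\eta)$ | $(1,\ 1-\eta)$ |
| bulk set $B$ | $N^2$ | $(-h/\rho,\ -h/\rho-N^2\Delta)$ | $(\eta,\ 0)$ |
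| sink | $1$ | $(-D,\ -D-\eta)$ | $(\eta,\ 0)$ |

The defender wants attacks to fall on $G$. The prize attracts attacks through its high utility, and the bulk through its size. The single resource must be divided between the two.

The *limit game* is obtained by setting $\eta=0$ and deleting the sink. We mark its quantities with a bar.

**Lemma 3.** *Let $\varphi(a)=\theta/(\theta+2\cosh a)$. For every $\mathbf x$ and $\lambda>0$, with $s=U_p^a(x_p)$,*

$$\bar V(\mathbf x,\lambda)\le\varphi(\lambda s-h).$$

*Equality holds for the strategy $\mathbf x(s)$ that gives the prize utility $s$ and spreads the remaining coverage evenly over $B$. For $\lambda\in[1,\rho]$, the optimum is therefore $\varphi(0)$, attained at $s=h/\lambda$.*

A relative error much larger than $1/h$ in the parameter thus forfeits almost everything. The sink lets the attacker control $\lambda^{\text{learnt}}$ with half of its budget, while the other half conceals an interval.

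**Lemma 4.** *For every $f\in(0,1]$ and accuracy $\zeta>0$, there are $D$, $\eta$ and $\lambda^\circ\in(0,1)$ with the following properties.*

- *(a) For all $\mathbf x$ and $\lambda\in[1,\rho]$, the distributions $q$ and $\bar q$ are within $\zeta$ in total variation, and $|W-\bar V|\le\zeta$.*
- *(b) For every $\mathbf x$ and closed interval $I\subseteq[1,\rho]$ with $d_{\mathbf x}(I)\le f/5$, there is a vector $\mathbf z(\mathbf x,I)$ of total $1+f$ such that $\mathbf z(\mathbf x,I)\ge q(\mathbf x;\lambda)$ for all $\lambda\in I$.*
- *(c) Any data of the form $\mathbf z^m=\mathbf z(\mathbf x^m,I^m)$, with $\lambda^{\text{true}}\in I^m$ for all $m$, give $\lambda^{\text{learnt}}=\lambda^\circ$ and solve* `DecAlter`.

### 4.3 Lower Bounds for Counter-Deception

Call a plan *estimate-based* if it sees the data only through the value of $\lambda^{\text{learnt}}$ and the total number of attacks after each step. RaBiS followed by the maximin program is such a plan.

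**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $T_0$ such that, for all $f\in(0,1]$, $T\ge T_0$ and $\Lambda\ge3$, each statement below holds in some game with at most $T$ targets. They hold in the large-sample model, even if only optimal manipulations are allowed.*

- *(a) Every estimate-based plan has regret greater than $\varepsilon$, whatever its number of steps.*
- *(b) Every fixed plan of regret at most $\varepsilon$ has $M\ge cf^2\ln\Lambda\ln T$.*
- *(c) Every adaptive plan of regret at most $\varepsilon$ has $M\ge c(\ln\ln\Lambda+\ln\ln T)/\ln(2/f)$.*

### 4.4 Small Attack Ratios and Limited Data

The next result shows how regret depends on $M$. It also gives a bound for limited data, in which $1/n$ takes the place of $f^2$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $T\ge14$, $\Lambda\ge3$, $f\in(0,1]$ and $\xi>0$, some game with at most $T$ targets has the following properties.*

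- *(a) In the large-sample model, every fixed $M$-step plan has regret at least $c\min\{1,f^2\ln\Lambda\ln T/M\}-\xi$, even against optimal manipulations only.*
- *(b) In the large-sample model, some fixed plan with $O(\ln\Lambda\ln(T/f))$ steps has regret at most $6f^2+\xi$.*
- *(c) In the finite-sample model, every fixed $M$-step plan has regret at least $c\min\{1,\ln\Lambda\ln T/(nM)\}-\xi$, even if it sees the unmanipulated counts.*

Take $\xi=f^2$ and $f$ below a small absolute constant. Then regret $7f^2$ is achievable in this game, but a fixed plan needs $\Omega(\ln\Lambda\ln T)$ steps to achieve it. The constant in this bound does not depend on $f$.

## 5 A Matching Counter-Deception Plan

Fix a sampling tolerance $\gamma\ge0$ such that $\tau=f+2\gamma\in(0,1]$. In the large-sample model, take $\gamma=0$. Fix $\kappa\in(0,1]$ and a nonempty compact family $\mathbf F\subseteq\mathbf X$, by default $\mathbf X$ itself. Define

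$$H=\ln(eT/\tau),\qquad \delta=\kappa/(12H),\qquad d(I)=\max_{\mathbf x\in\mathbf F}d_{\mathbf x}(I).$$

**Consistent parameters.** After a step, let $P(i)$ be the observed fraction of attacks on the first $i$ targets in that step's sorted order. Keep the parameters $\lambda$ that satisfy

$$(1+f)P(i)-f-\gamma\ \le\ S(i;\lambda)\ \le\ (1+f)P(i)+\gamma\quad\text{for all }i. \tag{2}$$

Let $\mathcal C\subseteq[1,\Lambda]$ be the set kept after all steps so far. By Observation 1(a), it is a closed interval.

**Training strategies.** Set $\lambda_0=1$. Given $\lambda_{k-1}<\Lambda$, let $\lambda_k$ be the least $\lambda\in[(1+\delta)\lambda_{k-1},\Lambda]$ with $d([\lambda_{k-1},\lambda])\ge(1+\kappa)\tau$. If there is none, set $\lambda_k=\Lambda$. This divides $[1,\Lambda]$ into *blocks* $I_k=[\lambda_{k-1},\lambda_k]$ for $k=1,\dots,M_0$. Choose $\mathbf x^k\in\mathbf F$ attaining $d(I_k)$. Call $\lambda_0,\dots,\lambda_{M_0-1}$ the *breakpoints*.

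The fixed plan plays every $\mathbf x^k$. The adaptive plan performs a binary search. While $\mathcal C$ contains at least two breakpoints, it splits them into a lower and an upper half and plays the strategy of the block between the halves. It then plays the strategies of the blocks that still meet $\mathcal C$.

**Final strategy.** Let $\hat\lambda$ be a breakpoint in $\mathcal C$ if there is one, and any point of $\mathcal C$ otherwise. Output a maximizer of $W(\cdot,\hat\lambda)$ over $\mathbf F$. If $\mathcal C$ is empty, output any strategy.

The strategy that best separates the ends of a short block is nearly best on each of its subintervals. This is why one strategy per block is enough, however small $\tau$ is.

**Lemma 5.** *Let $I=[a,a']$ satisfy $0<a<a'\le(1+\delta)a$ and $d(I)\ge\tau$, and let $\mathbf x'\in\mathbf F$ attain $d(I)$. Then $d(I')\le(1+\kappa)d_{\mathbf x'}(I')$ for every closed interval $I'\subseteq I$.*

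**Theorem 4.** *In every game, the fixed plan uses $M_0\le1+24\kappa^{-1}\ln\Lambda\ln(eT/\tau)$ steps, and the adaptive plan uses at most $\lceil\log_2M_0\rceil+2$. Against every manipulation, the interval $I'$ between $\hat\lambda$ and $\lambda^{\text{true}}$ satisfies $d(I')\le(1+\kappa)\tau$, and the output is within $2(1+\kappa)\tau$ of the best strategy in $\mathbf F$.*

*These guarantees always hold in the large-sample model. In the finite-sample model they hold with probability at least $1-2Me^{-2n\gamma^2}$, where $M$ bounds the number of steps.*

One can avoid maximizing $d_{\mathbf x}$ over all of $\mathbf X$. Let $\mathbf F$ contain one maximizer of $W(\cdot,\lambda)$ for each $\lambda$ in a geometric grid of ratio $e^{\tau/\ln T}$. This family has $O(L\ln T/\tau)$ members, and by Observation 1(c) it costs at most $2\tau$ in extra regret.

The order of the guarantee cannot be improved for general games.

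**Proposition 1.** *For every $f\in(0,1]$ there is a two-target game in which every plan, with any number of steps, has regret at least $f/40$ in the large-sample model.*

## 6 Conclusion

The learned QR parameter alone cannot support a worst-case guarantee against partial behavior deception. The full attack counts can. For fixed $0<2f<\varepsilon<1$ and large samples, the cost is $\Theta(\log\Lambda\log T)$ training strategies chosen in advance, and exponentially fewer if they are chosen adaptively.

We have not determined the exact dependence on $f$ in Theorem 1. Our lower bounds do not address zero-sum games, or an attacker who best-responds to an announced counter-deception plan.

## References

1. Bach, F.: Self-concordant analysis for logistic regression. Electronic Journal of Statistics **4** (2010)
2. Bezáková, I., Štefankovič, D., Vazirani, V.V., Vigoda, E.: Accelerating simulated annealing for the permanent and combinatorial counting problems. SIAM Journal on Computing **37** (2008)
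3. Butler, A.R., Nguyen, T.H., Sinha, A.: Countering attacker data manipulation in security games. In: GameSec (2021)
4. Chen, M., Gao, C., Ren, Z.: Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics **46** (2018)
5. Feng, Y., Ho, C.J., Tang, W.: Rationality-robust information design: Bayesian persuasion under quantal response. arXiv:2207.08253 (2022)
6. Gan, J., Guo, Q., Tran-Thanh, L., An, B., Wooldridge, M.: Manipulating a learning defender and ways to counteract. In: NeurIPS (2019)
7. Guo, H., Liu, H., Yang, X., Yin, Y., Zhang, Y.: Optimal simulated annealing for partition function estimation. arXiv:2609.20337 (2026)
8. Haghtalab, N., Fang, F., Nguyen, T.H., Sinha, A., Procaccia, A.D., Tambe, M.: Three strategies to success: Learning adversary models in security games. In: IJCAI (2016)
9. Huber, P.J.: Robust estimation of a location parameter. Annals of Mathematical Statistics **35** (1964)
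10. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability **18** (1990)
11. McKelvey, R.D., Palfrey, T.R.: Quantal response equilibria for normal form games. Games and Economic Behavior **10** (1995)
12. Nguyen, T.H., Sinha, A., He, H.: Partial adversarial behavior deception in security games. In: IJCAI (2020)
13. Sinha, A., Kar, D., Tambe, M.: Learning adversary behavior in security games: A PAC model perspective. In: AAMAS (2016)
14. Štefankovič, D., Vempala, S., Vigoda, E.: Adaptive simulated annealing: A near-optimal connection between sampling and counting. Journal of the ACM **56** (2009)
15. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
16. Wu, J., Shen, W., Fang, F., Xu, H.: Inverse game theory for Stackelberg games: The blessing of bounded rationality. In: NeurIPS (2022)
17. Zhang, W.: Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752 (2026)

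## Appendix

We use two standard inequalities. Pinsker's inequality states that $\mathrm{KL}\ge2\,\mathrm{TV}^2$ [15]. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that the empirical distribution function of $n$ i.i.d. real samples is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2n\gamma^2}$ [10].

In each lower bound we draw the true parameter and the manipulation from a distribution that does not depend on the plan. By conditioning on the plan's random choices, it suffices to treat deterministic plans.

### Proof of Observation 1

Differentiation gives $\partial_\lambda q_j=q_j(\mathbb E_\lambda y-y_j)=\sum_kq_jq_k(y_k-y_j)$. When we sum over $j\le i$, the terms with $k\le i$ cancel, which proves (a).

The ratio $q_j(\mathbf x;\lambda')/q_j(\mathbf x;\lambda)$ is nondecreasing in $j$. The targets that lose probability therefore form a prefix, which proves (b).

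The first inequality in (c) follows from $|\mathbb E_\lambda y-y_j|\le\mathbb E_\lambda y+y_j$. The entropy of $q$ equals $\lambda\mathbb E_\lambda y+\ln\sum_je^{-\lambda y_j}$. It is at most $\ln T$, and the last term is nonnegative because $y_T=0$. This proves the second inequality. ∎

### Proof of Lemma 1

Let $q$ and $q'$ be the distributions at the endpoints of $I$. For each $\lambda\in I$ there is $r\in[0,1]$ with

$$q_i(\mathbf x;\lambda)=\frac{q_i^{1-r}(q_i')^r}{\sum_jq_j^{1-r}(q_j')^r}\le\frac{\max(q_i,q_i')}{\sum_j\min(q_j,q_j')}.$$

The numerators on the right sum to $1+d_{\mathbf x}(I)$, and the denominator is $1-d_{\mathbf x}(I)$. ∎

### Proof of Lemma 2

Let $Z(\lambda)=\sum_ie^{\lambda u_i}$ and $\mu(\lambda)=\mathbb E_\lambda u$. The entropy of $q(\mathbf x;\lambda)$ is $\mathrm{Ent}(\lambda)=\ln Z(\lambda)-\lambda\mu(\lambda)$. For a cell $I=[\lambda,\lambda']$ with endpoint distributions $q$ and $q'$,

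$$\mathrm{KL}(q'\|q)=(\lambda'-\lambda)\mu(\lambda')-\ln Z(\lambda')+\ln Z(\lambda).$$

This formula and its counterpart for $\mathrm{KL}(q\|q')$ give

$$\mathrm{SKL}_{\mathbf x}(I)=(\lambda'-\lambda)(\mu(\lambda')-\mu(\lambda)),$$

$$\mathrm{Ent}(\lambda)-\mathrm{Ent}(\lambda')=\mathrm{KL}(q'\|q)+\lambda(\mu(\lambda')-\mu(\lambda)).$$

Hence $\mathrm{SKL}_{\mathbf x}(I)\le(e^\delta-1)(\mathrm{Ent}(\lambda)-\mathrm{Ent}(\lambda'))$. Entropy lies in $[0,\ln T]$, so the sum over all cells telescopes to at most $2\delta\ln T$. There are at least $L/(2\delta)$ cells, which proves the first claim. The second follows from $\mathrm{SKL}_{\mathbf x}(I)\ge4d_{\mathbf x}(I)^2$ and Markov's inequality. ∎

### Proof of Lemma 3

We have $s=h-\Delta x_p$. The average attacker utility on $B$ is

$$-h/\rho-\Delta\sum\nolimits_{i\in B}x_i\ \ge\ -h/\rho-\Delta(1-x_p)=-s. \tag{3}$$

By Jensen's inequality, $\sum_{i\in B}e^{\lambda u_i}\ge N^2e^{-\lambda s}$, with equality for $\mathbf x(s)$. Since $N=e^h$,

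$$\bar V(\mathbf x,\lambda)\le\frac{\theta N}{\theta N+N^2e^{-\lambda s}+e^{\lambda s}}=\varphi(\lambda s-h).$$

For $\lambda\in[1,\rho]$, the value $s=h/\lambda$ lies in the feasible range $[h/\rho,h]$. ∎

### Proof of Lemma 4

Put $\lambda^\circ=\ln(2/f)/D$, and let $T'\ge8$ be the number of targets. We choose $D$ first and $\eta$ afterwards.

*Constructing the data.* Let $v_i=\max_{\lambda\in I}q_i(\mathbf x;\lambda)$. Lemma 1 with $t=f/5$ gives $\sum_iv_i\le1+f/2$. The unused mass $\pi=1+f-\sum_iv_i$ therefore lies in $[f/2,f]$. We form $\mathbf z(\mathbf x,I)$ from $\mathbf v$ by dividing $\pi$ between the prize and the sink. Any division satisfies (b). We claim that for large $D$, some division also satisfies

$$\sum\nolimits_iz_iu_i=(1+f)\,\mathbb E_{\lambda^\circ}u. \tag{4}$$

Divide both sides by $D$ and let $D\to\infty$. All limits below are uniform in $\mathbf x$, $I$ and $\eta\in[0,1]$.

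At $\lambda^\circ$, the weight $e^{\lambda^\circ u_i}$ tends to $f/2$ at the sink and to 1 elsewhere. So the right side tends to $-\nu$, where

$$0<\nu=\frac{(1+f)f/2}{T'-1+f/2}\le f/7.$$

On the left, the sink's entry of $\mathbf v$ is at most $e^{-D}$, and all other utilities are bounded independently of $D$. If all of $\pi$ goes to the prize, the left side tends to 0. If all of it goes to the sink, the left side is $-\pi+o(1)\le-f/2+o(1)$. The intermediate value theorem proves the claim.

Fix such a $D$, large enough that also $\lambda^\circ<1$ and $e^{-D}\le\zeta/2$.

*Part (a).* For $\lambda\ge1$ the sink has probability at most $e^{-D}$. The rational attacker always attacks the prize, so its contribution to $W$ is at most $\eta$. By uniform continuity on $\mathbf X\times[1,\rho]$, part (a) holds for all small $\eta$.

*Part (c).* Equation (4) says that each step's log-likelihood is stationary at $\lambda^\circ$. The log-likelihood is strictly concave because the attacker utilities are not all equal. Hence $\lambda^{\text{learnt}}=\lambda^\circ$.

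We next show that the naive defender leaves the prize uncovered. First take $\eta=0$, so that $V(\mathbf x,\lambda^\circ)=\theta N/Z$ with $Z=\sum_ie^{\lambda^\circ u_i}$. By (3), some $i\in B$ has $u_i\ge-s$. For this target,

$$\frac{\partial V}{\partial x_i}\ge\frac{\theta N\lambda^\circ\Delta}{Z^2}N^2e^{-\lambda^\circ s}>\frac{\theta N\lambda^\circ\Delta}{Z^2}e^{\lambda^\circ s}=\frac{\partial V}{\partial x_p},$$

because $\lambda^\circ s<h$. So $\max_{i\in B}\partial V/\partial x_i>\partial V/\partial x_p$ throughout the compact set $\mathbf X$. By continuity this persists for small $\eta>0$.

If $x_p>0$, then every bulk target has coverage below 1, and moving a little coverage from $p$ to a suitable bulk target increases $V$. Every maximizer therefore has $x_p=0$. The deceptive attacker then receives $h$, the largest attacker payoff in the game, so the data solve `DecAlter`. ∎

### Proof of Theorem 2

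Put

$$\sigma=(1-\varepsilon)/8,\qquad \theta=\lceil2/\sigma\rceil,\qquad w=\ln(\theta/\sigma),\qquad t=f/5.$$

We apply Lemma 4 with $\zeta=\min\{\sigma,t/4\}$, and only use games with $h\ge4w/\sigma$. Since $\varphi(0)\ge1-\sigma$, a plan whose output satisfies $\mathbb E\bar V\le3\sigma$ has regret at least $1-4\sigma-2\zeta\ge1-6\sigma>\varepsilon$.

*A counting bound.* Suppose $\ln\lambda^{\text{true}}$ is uniform on an interval of length $\ell$, and the plan's output takes at most $Q$ values. We have $\varphi(a)\le\theta e^{-|a|}$. By Lemma 3, a strategy with prize utility $s$ can have $\bar V>\sigma$ only if $|\lambda^{\text{true}}s-h|<w$. This confines $\ln\lambda^{\text{true}}$ to an interval of length $\ln\frac{h+w}{h-w}\le4w/h$. Therefore

$$\mathbb E\bar V\le\sigma+\frac{4wQ}{h\ell}. \tag{5}$$

Let $N_T$ be the largest $N$ with $N^2+\theta N+2\le T$. We take $T_0$ large enough that $\ln N_T\ge\max\{\frac13\ln T,\ 4w/\sigma\}$ for all $T\ge T_0$.

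*Part (a).* Use $\Gamma(N_T,\theta,\Lambda)$ and draw $\ln\lambda^{\text{true}}$ uniformly from $[0,L]$. The attacker reports $\mathbf z(\mathbf x^m,\{\lambda^{\text{true}}\})$ in each step. An estimate-based plan always sees $\lambda^\circ$ and the total $1+f$, so $Q=1$. Since $L\ge1$, inequality (5) gives $\mathbb E\bar V\le2\sigma$.

*Part (b).* Use the same game and put $\delta=4w/(\sigma h)\le1$. Draw a $\delta$-cell $I$ uniformly, and then draw $\lambda^{\text{true}}$ log-uniformly from $I$. The attacker uses the optimal manipulation

$$\mathbf z^m=\begin{cases}\mathbf z(\mathbf x^m,I)&\text{if }d_{\mathbf x^m}(I)\le t,\\ \mathbf z(\mathbf x^m,\{\lambda^{\text{true}}\})&\text{otherwise.}\end{cases} \tag{6}$$

Call $I$ *hidden* if the first case occurs in every step. Given a hidden cell, the data do not depend on $\lambda^{\text{true}}$. So (5) with $Q=1$ and $\ell=\delta$ bounds the conditional expectation of $\bar V$ by $2\sigma$.

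By Lemma 2, the cell fails to be hidden with probability at most $M\delta^2\ln T/(t^2L)$. If this is at most $\sigma$, then $\mathbb E\bar V\le3\sigma$. Regret at most $\varepsilon$ thus requires

$$M>\frac{\sigma t^2L}{\delta^2\ln T}=\frac{\sigma^3f^2Lh^2}{400w^2\ln T}\ge\frac{\sigma^3}{3600w^2}f^2L\ln T.$$

*Part (c).* Suppose that for every $\mathbf x$, the range $[1,\rho]$ can be divided into at most $J$ intervals $I$ with $d_{\mathbf x}(I)\le t$. Draw $\lambda^{\text{true}}$ log-uniformly from $[1,\rho]$. In step $m$ the attacker reports $\mathbf z(\mathbf x^m,I)$, where $I$ is the interval of the division for $\mathbf x^m$ that contains $\lambda^{\text{true}}$. A deterministic adaptive plan then has at most $J^M$ possible outputs. By (5), regret at most $\varepsilon$ requires

$$J^M>\frac{\sigma h\ln\rho}{4w}. \tag{7}$$

We apply this to two games.

First take $\rho=\Lambda$ and $N=\lceil e^{4w/\sigma}\rceil\le N_T$. The number $T'$ of targets depends only on $\varepsilon$. The function $\sum_iS(i;\lambda)$ is continuous and decreases by at most $T'$ in total. By Observation 1, its decrease over $I$ is at least $d_{\mathbf x}(I)$. So $J=\lceil T'/t\rceil$ suffices, and (7) gives

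$$M\ln\lceil T'/t\rceil>\ln\ln\Lambda.$$

Next take $N=N_T$ and $\rho=1+h^{-1/2}$, so that $\Delta(\rho-1)=h(\rho-1)^2/\rho\le1$. Fix $\mathbf x$ and consider the limit game. By Observation 1(a), the probability $\bar q_p$ is nondecreasing in $\lambda$, and the total probability $\bar q_B$ of the bulk is nonincreasing. The conditional distribution on $G$ is always uniform.

The conditional distribution on $B$ has weights $e^{-\lambda g_i}$, where $g_i=N^2\Delta x_i\ge0$. As in Observation 1(c), its speed in total variation is at most its mean of $g$. This mean is nonincreasing in $\lambda$, so it is at most its value at $\lambda=0$, namely $\Delta\sum_{i\in B}x_i\le\Delta$.

The distance between two attack distributions is at most the distance between their marginals on $\{p\},G,B$, plus the distance between their conditionals on $B$. The first distance is at most the sum of the absolute changes in $\bar q_p$ and $\bar q_B$. Hence $\bar d_{\mathbf x}(I)$ is at most the increase over $I$ of

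$$\Phi(\lambda)=\bar q_p(\mathbf x;\lambda)-\bar q_B(\mathbf x;\lambda)+\Delta\lambda.$$

This function is continuous and increasing, and it rises by at most 3 on $[1,\rho]$. We can therefore divide $[1,\rho]$ into $J=\lceil6/t\rceil$ intervals with $\bar d_{\mathbf x}(I)\le t/2$. Each has $d_{\mathbf x}(I)\le t/2+2\zeta\le t$. Since $h\ln\rho\ge\sqrt h/2$, inequality (7) gives

$$M\ln\lceil6/t\rceil>\ln\frac{\sigma\sqrt h}{8w}\ge\tfrac14\ln\ln T,$$

provided $T_0$ is large enough.

In both games $\ln J=O(\ln(2/f))$, with a constant depending only on $\varepsilon$. The game with the larger bound proves (c). ∎

### Proof of Theorem 3

Use $\Gamma(N,1,\Lambda)$, where $N$ is the largest integer with $N^2+N+2\le T$. Then $N\ge3$ and $T<N^2+3N+4\le N^3$. So $h>1$ and $h\ge\frac13\ln T$. Apply Lemma 4 with $\zeta=\min\{\xi,1\}/20$, and put $t=f/5$.

We first bound the regret at the two endpoints $\lambda$ and $e^\delta\lambda$ of a cell, for $\delta\le1/h$. Given any strategy, put $a=\lambda s-h$ and $a'=e^\delta\lambda s-h$. Then $a'-e^\delta a=h(e^\delta-1)$, so

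$$\max(|a|,|a'|)\ge h\tanh(\delta/2)\ge h\delta/3.$$

Also

$$\varphi(0)-\varphi(a)=\frac{2(\cosh a-1)}{3(1+2\cosh a)}. \tag{8}$$

This expression increases with $|a|$ and is at least $a^2/10$ for $|a|\le1/3$. By Lemma 3, the limit-game regrets of any strategy at the two endpoints sum to at least $(h\delta)^2/90$. Regrets in the actual game differ from those in the limit game by at most $2\zeta$.

In parts (a) and (c), we draw a $\delta$-cell $I$ uniformly and let $\lambda^{\text{true}}$ be a uniformly random endpoint.

*Part (a).* Take $\delta=\min\{1/h,\ t\sqrt{L/(2M\ln T)}\}$ and use the manipulation (6). By Lemma 2, at least half of the cells are hidden. The plan has the same output at both endpoints of a hidden cell. Its expected regret is therefore at least $(h\delta)^2/360-2\zeta$. Finally, $(h\delta)^2\ge\min\{1,f^2L\ln T/(450M)\}$.

*Part (b).* Run the fixed plan of Theorem 4 with $\kappa=1$ and $\tau=f$, but output $\mathbf x=\mathbf x(h/\hat\lambda)$. Put $a=h(\lambda^{\text{true}}/\hat\lambda-1)$. In the limit game, $\bar q_p-\bar q_B$ equals $0$ at $\hat\lambda$ and equals $2\sinh a/(1+2\cosh a)$ at $\lambda^{\text{true}}$. Theorem 4 and Lemma 4(a) then give

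$$\frac{|\sinh a|}{1+2\cosh a}\le\bar d_{\mathbf x}(I')\le2f+2\zeta.$$

By (8), the regret in the limit game is

$$\frac23\cdot\frac{1+2\cosh a}{1+\cosh a}\left(\frac{\sinh a}{1+2\cosh a}\right)^2\le\frac43(2f+2\zeta)^2.$$

The actual regret is thus at most $\frac{16}{3}f^2+18\zeta\le6f^2+\xi$.

*Part (c).* Take $\delta=\min\{1/h,\ \sqrt{L/(8nM\ln T)}\}$. The divergence between the laws of all the data at the two endpoints of $I$ is at most $n\sum_m\mathrm{SKL}_{\mathbf x^m}(I)$. By Lemma 2, its average over the cells is at most $1/2$. By Pinsker's and Jensen's inequalities, the total variation distance $\mathrm{TV}_I$ between these laws also averages at most $1/2$.

The two laws share mass $1-\mathrm{TV}_I$. So the expected limit-game regret given $I$ is at least $\frac12(1-\mathrm{TV}_I)(h\delta)^2/90$. The actual expected regret is again at least $(h\delta)^2/360-2\zeta$, and now $(h\delta)^2\ge\min\{1,L\ln T/(72nM)\}$. ∎

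### Proof of Lemma 5

Let $r=|I'|/|I|$. Fix $\mathbf x$ and $i$. Split the sum in Observation 1(a) into a *main part*, consisting of the terms with $ay_j\le H$, and a *tail*.

A main term has $0\le y_k\le y_j\le H/a$. Observation 1(c) gives $0\le\mathbb E_\lambda y\le H/a$ on $I$. Hence

$$|\partial_\lambda\ln(q_jq_k)|=|2\mathbb E_\lambda y-y_j-y_k|\le2H/a.$$

Since $|I|\le a\delta$, the main part varies over $I$ by a factor of at most $e^{2H\delta}=e^{\kappa/6}$. Its integral over $I'$ is thus between $re^{-\kappa/6}$ and $re^{\kappa/6}$ times its integral over $I$.

For the tail, note that $q_j\le e^{-ay_j}$ on $I$, and that $ye^{-ay}$ is decreasing for $ay\ge1$. The tail is therefore at most $T(H/a)e^{-H}\le\tau H/a$. Its integral is at most $\kappa\tau/12$ over $I$ and at most $r\kappa\tau/12$ over $I'$.

Taking the maximum over $i$ in Observation 1(b) gives

$$re^{-\kappa/6}\big(d_{\mathbf x}(I)-\kappa\tau/12\big)\le d_{\mathbf x}(I')\le r\big(e^{\kappa/6}d_{\mathbf x}(I)+\kappa\tau/12\big).$$

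Apply the upper bound to every $\mathbf x\in\mathbf F$ and the lower bound to $\mathbf x'$. Since $\tau\le d(I)$,

$$d(I')\le e^{\kappa/3}\,\frac{1+\kappa/12}{1-\kappa/12}\;d_{\mathbf x'}(I').$$

The coefficient is convex in $\kappa$, equals 1 at $\kappa=0$, and is less than 2 at $\kappa=1$. So it is at most $1+\kappa$. ∎

### Proof of Theorem 4

*The blocks.* Since $\mathbf F$ is compact, $d$ is continuous in the endpoints and the construction is well defined. Each block other than the last has endpoint ratio at least $1+\delta$ and satisfies $d(I_k)>\tau$. Hence $M_0\le1+L/\ln(1+\delta)\le1+24LH/\kappa$. By continuity and the minimality of $\lambda_k$, every block satisfies

$$d(I_k)\le(1+\kappa)\tau\qquad\text{or}\qquad\lambda_k\le(1+\delta)\lambda_{k-1}. \tag{9}$$

*The search.* Condition (2) confines each $S(i;\lambda)$ to an interval of length $\tau$. By Observation 1(b), once $\mathbf x^k$ has been played,

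$$d_{\mathbf x^k}(I)\le\tau\quad\text{for every closed interval }I\subseteq\mathcal C. \tag{10}$$

For $k<M_0$, the interval $\mathcal C$ then cannot contain both $\lambda_{k-1}$ and $\lambda_k$.

The fixed plan therefore ends with at most one breakpoint in $\mathcal C$. In the adaptive plan, each search step eliminates one of the two halves, so at most one breakpoint remains after $\lceil\log_2M_0\rceil$ steps. At that point $\mathcal C$ meets at most two blocks, which gives the bound on the number of steps.

*The true parameter is kept.* Let $\hat S(i)$ be the fraction of a step's non-deceptive attacks that fall on the first $i$ targets. Constraint (1) gives

$$\hat S(i)\le(1+f)P(i),\qquad 1-\hat S(i)\le(1+f)(1-P(i)).$$

So $\lambda^{\text{true}}$ satisfies (2) whenever $\max_i|\hat S(i)-S(i;\lambda^{\text{true}})|\le\gamma$. This always holds in the large-sample model. In the finite-sample model, apply the DKW inequality to each step conditionally on the past. A union bound shows that it holds in all steps with probability at least $1-2Me^{-2n\gamma^2}$.

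*The regret.* Suppose $\lambda^{\text{true}}\in\mathcal C$. By the choice of $\hat\lambda$, the interval $I'\subseteq\mathcal C$ has no breakpoint in its interior. It thus lies in one block $I_k$. This block meets $\mathcal C$, so both plans have played $\mathbf x^k$.

If $d(I_k)\le(1+\kappa)\tau$, then $d(I')\le(1+\kappa)\tau$ by monotonicity. Otherwise (9) shows that Lemma 5 applies, and together with (10) it gives the same bound.

Defender utilities lie in $[0,1]$, and the second term of $W$ does not depend on $\lambda$. Hence $|W(\mathbf x,\hat\lambda)-W(\mathbf x,\lambda^{\text{true}})|\le d(I')$ for every $\mathbf x\in\mathbf F$. A maximizer at $\hat\lambda$ therefore loses at most $2d(I')$ at $\lambda^{\text{true}}$. ∎

### Proof of Theorem 1

The lower bounds are parts (b) and (c) of Theorem 2. For the upper bounds, apply Theorem 4 with $\mathbf F=\mathbf X$, $\gamma=0$ and $\kappa=\min\{1,\ \varepsilon/(2f)-1\}$. ∎

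### Proof of Proposition 1

Put $b=2/3+f/16$ and $r=(1-b)/(b+f)\in(0,1)$. The game has one resource. The attacker payoffs $(R^a,P^a)$ at the two targets are $(\ln2,\ \ln2-\eta)$ and $(0,-\eta)$. The defender payoffs $(R^d,P^d)$ are $(r,0)$ and $(1,0)$.

At $\eta=0$ we have $q_1=2^\lambda/(1+2^\lambda)$ for every strategy. Choose the two parameters in $[1,2]$ for which $q_1=b\pm f/16$. The objective is

$$W=(q_1+f)rx_1+(1-q_1)x_2,$$

and its two coefficients differ by $(1+r)(q_1-b)$. The regrets of any strategy at the two parameters therefore sum to at least $f/16$.

For small $\eta>0$, this sum is still at least $f/20$, and the two attack distributions are within $f$ in total variation under every strategy. Their coordinatewise maximum then satisfies (1) for both parameters. If the attacker reports it in every step, the plan sees the same data in both cases. Its regret in one of them is at least $f/40$. ∎
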